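# Bin packing with one extra bin in single-exponential time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jansen, Kratsch, Marx and Schlotter showed that $n$ items which fit into $K$ bins can be packed into $K+1$ bins in time $2^{O(K\log^2K)}+O(n)$. We remove both logarithmic factors and give a deterministic algorithm with running time $2^{O(K)}+O(n)$, where arithmetic operations have unit cost. More generally, if the items fit into $K$ bins of capacities at most 1, and $0<\epsilon\le1$, then in time $2^{O(K/\epsilon)}+O(n)$ we pack into these bins all items except a set of total size at most $\epsilon$. For any fixed $K\ge2$, lowering the exponent to $o(1/\epsilon)$ would give a subexponential algorithm for PARTITION.

## 1 Introduction

This paper asks how fast BIN PACKING can be solved when one bin more than the optimum is allowed. An instance $I$ is a list of $n$ items with rational sizes in $(0,1]$, and $OPT(I)$ is the least number of unit bins that hold them. We count each arithmetic operation or comparison as one step. All numbers in our algorithms have polynomial length, so our bounds also hold in the bit model once the term $O(n)$ is replaced by a polynomial in the input length.

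Fernandez de la Vega and Lueker [7] gave the first asymptotic approximation scheme for the problem. Karmarkar and Karp [12] reached additive error $O(\log^2 OPT(I))$ in polynomial time. Randomized algorithms of Rothvoss [16] and of Hoberg and Rothvoss [8] brought the error down to $O(\log OPT(I))$. A recent preprint of OpenAI [14] shows that every constant additive error is NP-hard to achieve, and Doron-Arad [5] extends this to error $o(\log^* OPT(I))$. Additive error 1 therefore requires superpolynomial time unless P = NP.

Jansen, Kratsch, Marx and Schlotter [9] took the number of bins as a parameter. They proved that the exact problem is W[1]-hard even for unary sizes; see [3] for sharper conditional bounds. They also showed that a packing into $OPT(I)+1$ bins can be found in time
$$2^{O(OPT(I)\log^2OPT(I))}+O(n).$$
Later work on additive error 1 includes a polynomial kernel [6] and a linear bound on the number of distinct configurations in terms of the number of distinct sizes [10]. To our knowledge, the running time of [9] has remained the best one for general instances. Our main result makes it single-exponential.

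**Theorem 1.** *A deterministic algorithm packs any* BIN PACKING *instance $I$ with $n$ items into at most $OPT(I)+1$ bins in time*
$$2^{O(OPT(I))}+O(n).$$

In particular, additive error 1 is achievable in polynomial time whenever $OPT(I)=O(\log n)$. We derive Theorem 1 from a stronger statement, in which the bins may have different capacities and the extra bin may be arbitrarily small.

**Theorem 2.** *Given $n$ items, $K$ bins of capacities at most 1, and a rational $\epsilon\in(0,1]$, a deterministic algorithm with running time $2^{O(K/\epsilon)}+O(n)$ either reports correctly that the items do not fit into the bins, or packs all items except a set of total size at most $\epsilon$.*

The algorithm of [9] rounds the medium-sized items to $O(K\log K)$ sizes. Its dynamic program spends $O(\log K)$ bits on each size, which accounts for the two logarithms. We use even more sizes, but never tabulate their multiplicities. Instead, we split the bins into a constant number of parts, guess an approximate demand for each part, and solve the parts recursively, one after another. Each part must keep its error almost orthogonal to, or directed against, the error of its predecessors. Because of this cancellation, a part may be solved with lower relative accuracy than the whole. The number of guessed bits then decreases geometrically with the depth of the recursion.

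Several ingredients come from earlier work. Gluing small items goes back to [16, 8], and pairwise merging across size classes appears in [1]. Ordering items by mantissa and placing bundles into dyadic slots is the framework of Jansen, Ohnesorge and Pirotton [10]. Our Lemma 2 is a variant of their Repacking Lemma. Splitting a solution into halves of low discrepancy is the basis of the integer programming algorithm of Jansen and Rohwedder [11]. Controlling an error through an inner product is classical [2], and our treatment of coordinates with large error resembles the freezing of constraints in [13]. What is new here is the recursion with adaptive tolerances and the analysis of its running time.

The constants in our exponents are very large, and we have not tried to reduce them. Section 3 shows that a subexponential dependence on $1/\epsilon$ in Theorem 2 would give a subexponential algorithm for PARTITION. We claim no lower bound matching Theorem 1. Recent preprints [4, 15] announce a refutation of the Exponential Time Hypothesis, the usual source of such bounds. Our proofs do not use these preprints, and we leave open whether time $2^{o(OPT(I))}+O(n)$ is possible.

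## 2 Additive 1-approximation in single-exponential time

We first prove Theorem 2 and deduce Theorem 1 at the end of the section. Fix the constants
$$\sigma=2^{60},\qquad t=\sigma^3.$$
By adding bins of capacity 0, we may assume that $K=t^h$ for an integer $h\ge1$. This multiplies $K$ by at most $t$. Put
$$B=\lceil200/\epsilon\rceil,\qquad N=KB,\qquad R=\log_2K,$$
and multiply all sizes and capacities by $B$. If the total size exceeds the total capacity, we reject. Hence the total size is at most $N$. It now suffices to leave out items of total size at most 200, using time $2^{O(N)}+O(n)$.

An item is *large* if its size exceeds 1, *medium* if its size lies in $(1/K,1]$, and *small* otherwise. There are at most $NK$ large and medium items. We ignore the small items until Section 2.4.

Section 2.1 turns the packing problem into a problem about sums of vectors. Section 2.2 shows that the partial sums of a solution have short approximate descriptions, and Section 2.3 searches through these descriptions. Absolute values and inequalities of vectors are meant coordinatewise.

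### 2.1 Slots and plans

A medium item $a$ with $2^{-r}<size(a)\le2^{1-r}$ has *level* $lev(a)=r\in\{1,\dots,R\}$, *weight* $w(a)=2^{-r}$, and *mantissa* $size(a)/w(a)\in(1,2]$. Sort all medium items together by nonincreasing mantissa. The *position* $pos(a)\in(0,N]$ is the total weight of $a$ and its predecessors.

For $x\in[0,N]$, let $\mu(x)$ be the mantissa of the last medium item with position at most $x$, or 2 if there is no such item. The function $\mu$ is nonincreasing, and $size(a)=w(a)\mu(pos(a))$.

The large items get level 0, weight 1, and positions $1,\dots,d_0$ in any order, where $d_0\le N$ is their number.

For $r\ge0$, let $\eta_r=2^{-\lfloor r/16\rfloor}$. Then
$$\eta_r\ge2^{-r/16}\qquad\text{and}\qquad\sum_{r\ge0}\eta_r=32.$$
For $r\ge1$, let $d_r=N/\eta_r$. A *type* is a pair $\tau=(r,g)$ with $0\le r\le R$ and $1\le g\le d_r$. There are at most $2NK\le N^2$ types. The *cell* of $(r,g)$ is the interval $((g-1)\eta_r,g\eta_r]$. For $r\ge2$, each cell of level $r$ is contained in a cell of level $r-1$. For $r\ge1$ and any cell $C$ of level $r$,
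$$\sum_{a:\ lev(a)\ge r,\ pos(a)\in C}w(a)\ \le\ 2^{-r}+\eta_r\ \le\ 2\eta_r. \tag{1}$$
Indeed, the first of these items has weight at most $2^{-r}$, and the others have total weight at most the length of $C$.

A *slot* of type $(r,g)$ has level $r$ and position $g\eta_r$. Its size is $2^{-r}\mu(g\eta_r)$ if $r\ge1$, and the size of the $g$-th large item if $r=0$. In both cases the size is at least $2^{-r}$.

A *routing* is a function $f$ with $f(a)=0$ for large items and $f(a)\in\{1,\dots,lev(a)\}$ for medium items. It names the level of the slot in which an item is meant to end up.

A *plan* for a bin is a pair $(p,f)$, where $f$ is a routing of all large and medium items, and $p$ is a multiset of slots whose total size is at most the capacity of the bin. Let $p_{r,g}$ be the multiplicity of type $(r,g)$. The *vector* of the plan is indexed by the types and has entries
$$z_{r,g}=2^{-r}\sum_{g'\le g}p_{r,g'}\;-\;\frac1K\sum_{a:\ f(a)=r,\ pos(a)\le g\eta_r}w(a). \tag{2}$$
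Thus each bin offers slots and is charged for a $1/K$ share of every item. Different bins may use different routings. The entries (2) are multiples of $K^{-2}$ and have absolute value at most $B$.

**Lemma 1.** *If the large and medium items fit into the bins, then there are plans for the $K$ bins whose vectors sum to zero. These plans share one routing, and each contains at most four slots of any type.*

*Proof.* Fix a packing. For $r\ge1$, a *bundle* of type $(r,g)$ is a set of items from one bin that have levels at least $r$, positions in the cell of $(r,g)$, and total weight $2^{-r}$. Initially, each medium item forms a bundle of its own level. As long as some bin contains two bundles of the same type with $r\ge2$, unite them. Since the cells are nested, the union is a bundle of level $r-1$.

When this process stops, a bin has at most one bundle of each type with $r\ge2$. By (1), it has at most four of each type with $r=1$.

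Every item in a bundle of type $(r,g)$ has mantissa at least $\mu(g\eta_r)$. The bundle is therefore at least as large as a slot of this type. Replace each bundle and each large item by the corresponding slot, and route every item to the level of that slot. For each type $(r,g)$, the total number of its slots, multiplied by $2^{-r}$, equals the weight of the items in its cell that are routed to $r$. Hence the vectors sum to zero. □

Conversely, it is enough that the sum be close to zero, even when the routings differ.

**Lemma 2.** *Suppose we are given plans for the $K$ bins whose vectors have a sum $z$ with $|z_{r,g}|\le\eta_r/2$ for all types. Then in time $N^{O(1)}$ we can pack all large and medium items except a set of total size at most 192.*

*Proof.* The entries $z_{0,g}$ are integers, so they are zero. Thus there is exactly one slot for each large item, and we put the item there.

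For $x\in[0,N]$, consider the medium items with position at most $x$. Among them, let

- $W_r(x)$ be the weight of those with $lev(a)=r$,
- $F_r(x)$ be the weight of those with $f(a)=r$, averaged over the $K$ routings, and
- $G_r(x)$ be the weight of those with $f(a)\le r<lev(a)$, averaged in the same way.

We have $G_0=G_R=0$. Counting the items with $f(a)\le r\le lev(a)$ in two ways gives
$$W_r+G_r=F_r+G_{r-1}\qquad(1\le r\le R). \tag{3}$$

Create *containers* of level $r$ so that, for every $x$, exactly $C_r(x)=\lceil2^rG_r(x)\rceil$ of them have position at most $x$. This is possible because $G_r$ is a nondecreasing, right-continuous step function. A container of level $r$ at position $x$ has size $2^{-r}\mu(x)$. It consists of two equal *halves*, both at position $x$.

For $r\geq1$, the *objects* of level $r$ are the items and containers of level $r$. The *places* of level $r$ are the slots of level $r$ in all plans and the halves of the containers of level $r-1$. Any such object or place at position $x$ has size $2^{-r}\mu(x)$. Hence an object fits into every place of its level whose position is not larger than its own.

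Let $X_r(x)$ count the slots of level $r$ with position at most $x$. Put $g=\lfloor x/\eta_r\rfloor$ and $z_{r,0}=0$. By (1) and (2),
$$F_r(x)\le F_r(g\eta_r)+2\eta_r=2^{-r}X_r(x)-z_{r,g}+2\eta_r\le2^{-r}X_r(x)+\tfrac52\eta_r.$$
Let $\Delta_r$ be the integer $3\cdot2^r\eta_r$. Using (3) and $2^r\eta_r\ge2$, we see that the number of objects of level $r$ with position at most $x$ is
$$2^rW_r(x)+C_r(x)\ \le\ 2^rF_r(x)+2^rG_{r-1}(x)+1\ \le\ X_r(x)+2C_{r-1}(x)+\Delta_r.$$
Here $X_r(x)+2C_{r-1}(x)$ is the number of places of level $r$ with position at most $x$.

Sort the objects and the places of level $r$ by position. Discard the first $\Delta_r$ objects, or all of them if there are fewer. Put object number $\Delta_r+m$ into place number $m$. The last inequality, applied at the position of this object, shows that the place exists and is large enough.

We do this on every level. Each medium item is now in a slot or discarded, either directly or inside a chain of nested containers. The items inside a container have total size at most the size of the container. So no bin overflows, and the items left out have total size at most
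$$\sum_{r\ge1}\Delta_r2^{1-r}=6\sum_{r\ge1}\eta_r\le192.$$
There are $N^{O(1)}$ objects and places, which gives the running time. □

### 2.2 Balanced hierarchies and nets

For a type $\tau=(r,g)$, let $\omega_\tau=\eta_r^{-3}$. We measure a vector by its weighted total variation
$$\|z\|=\sum_{(r,g)}\eta_r^{-3}\,|z_{r,g}-z_{r,g-1}|,$$
where always $z_{r,0}=0$. This is a norm, and no entry of $z$ exceeds $\|z\|$ in absolute value. Put
$$V_i=512\,N\,t^{-3i/4}=512\,N\,2^{-135i}.$$

If the large and medium items fit, fix plans as in Lemma 1. Let $z^*(J)$ be the sum of their vectors over a set $J$ of bins. These plans are used only in the analysis.

**Lemma 3.** *Suppose that the large and medium items fit. Then the set of all bins can be split recursively into $t$ parts of equal cardinality, down to single bins, so that every part $J$ at depth $i$ satisfies $\|z^*(J)\|\le V_i$.*

*Proof.* We split repeatedly into halves, maintaining
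$$\|z^*(J)\|\le512N(|J|/K)^{3/4}. \tag{4}$$
As $t$ is a power of two, this suffices. For the set of all bins, the left side of (4) is zero.

Let $J$ satisfy (4), with $|J|\ge2$, and write $\kappa=|J|/K$. Pair up the bins of $J$. Independently for each pair, send a uniformly random member to $J'$ and the other member to $J''$. Let $D=z^*(J')-z^*(J'')$.

Write $p^j$ for the slots of bin $j$, and put $m_{r,g}=\sum_{j\in J}p^j_{r,g}$. The plans share one routing, so the second term of (2) cancels in $D$. Therefore
$$2^r(D_{r,g}-D_{r,g-1})=\sum_{\text{pairs }\{j,j'\}}\pm\,(p^j_{r,g}-p^{j'}_{r,g}),$$
with independent random signs. The second moment of this sum is at most $\sum_{j\in J}(p^j_{r,g})^2\le4m_{r,g}$. Its expected absolute value is thus at most $2m_{r,g}^{1/2}$, which is at most $2m_{r,g}^{3/4}$ because $m_{r,g}$ is a nonnegative integer.

A bin holds at most $2^rB$ slots of level $r$, so $\sum_gm_{r,g}\le2^rN\kappa$. Also $d_r\le N/\eta_r$. Hölder's inequality gives
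$$\begin{aligned}
\mathbb E\|D\|&\le2\sum_{r=0}^R\eta_r^{-3}\,2^{-r}\,(N/\eta_r)^{1/4}\,(2^rN\kappa)^{3/4}\\
&=2N\kappa^{3/4}\sum_{r=0}^R\eta_r^{-13/4}\,2^{-r/4}
\ \le\ 2N\kappa^{3/4}\sum_{r\ge0}2^{-3r/64}\ \le\ 64N\kappa^{3/4}.
\end{aligned}$$
Choose a split with $\|D\|\le64N\kappa^{3/4}$. The two halves have the vectors $\frac12(z^*(J)\pm D)$. Their norms are at most $288N\kappa^{3/4}\le512N(\kappa/2)^{3/4}$. □

For a vector $\theta$ of positive *tolerances*, define
$$\Phi(\theta)=\sum_\tau\frac1{\omega_\tau\theta_\tau}.$$
For $V>0$, the *net* $\mathcal C(\theta,V)$ consists of all vectors $c$ with $\|c\|\le V$ such that each increment $c_{r,g}-c_{r,g-1}$ is an integer multiple of $\theta_{r,g}$.

**Lemma 4.** *For every $z$ with $\|z\|\le V$, there is $c\in\mathcal C(\theta,V)$ with $|z-c|\le\theta$. Moreover,*
$$|\mathcal C(\theta,V)|\le\exp\bigl(3\sqrt{V\,\Phi(\theta)}\bigr).$$

*Proof.* Define $c$ on each level for $g=1,2,\dots$ in turn. Let $c_{r,g}-c_{r,g-1}$ be the number $z_{r,g}-c_{r,g-1}$, rounded towards zero to a multiple of $\theta_{r,g}$. Then $|z_{r,g}-c_{r,g}|\le\theta_{r,g}$, and
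$$|c_{r,g}-c_{r,g-1}|+|z_{r,g}-c_{r,g}|=|z_{r,g}-c_{r,g-1}|\le|z_{r,g}-z_{r,g-1}|+|z_{r,g-1}-c_{r,g-1}|.$$
Summing over $g$ shows that on each level the variation of $c$ is at most that of $z$. Hence $\|c\|\le V$.

For the second claim, let $\lambda_\tau=\omega_\tau\theta_\tau$. The members of the net correspond to the integer vectors $u$ with $\sum_\tau\lambda_\tau|u_\tau|\le V$. For every $\gamma>0$, their number is at most
$$\exp(\gamma V)\prod_\tau\sum_{m\in\mathbb Z}\exp(-\gamma\lambda_\tau|m|)
\le\exp(\gamma V)\prod_\tau\Bigl(1+\frac2{\gamma\lambda_\tau}\Bigr)
\le\exp\Bigl(\gamma V+\frac{2\Phi(\theta)}\gamma\Bigr).$$
Take $\gamma=\sqrt{\Phi(\theta)/V}$. □

The net can be listed by backtracking with polynomial time per member, because a partial vector $u$ that respects the budget can always be completed with zeros.

### 2.3 The recursive search

A *request* of depth $i\in\{0,\dots,h\}$ is a tuple $(J,c,\theta,\mathcal E)$. Here $J$ is a set of $K/t^i$ bins, $c$ is a vector called the *center*, $\theta$ is a vector of tolerances, and $\mathcal E$ is a list of $i$ linear inequalities $y\cdot z\le\beta$. An *answer* consists of plans for the bins in $J$ whose vectors have a sum $z$ that satisfies $\mathcal E$ and $|z-c|\le\theta$.

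The *initial request* has depth 0, center 0, and tolerances $\theta_{r,g}=\eta_r/2$. An answer to it is exactly what Lemma 2 needs.

The following procedure either returns an answer or fails. At depth $h$ there is a single bin, and the procedure returns an answer whenever one exists; Lemma 7 shows how. For a request of depth $i<h$, write
$$\langle u,v\rangle=\sum_\tau\frac{u_\tau v_\tau}{\omega_\tau\theta_\tau^3},$$
and let $\Gamma$ be the set of multiples of $K^{-10}$ in $[-N^{12},N^{12}]$. The procedure tries every *choice* of

- **(a)** a partition of $J$ into sets $J_1,\dots,J_t$ of equal cardinality,
- **(b)** centers $c^1,\dots,c^t\in\mathcal C(\sigma^{-4}\theta,V_{i+1})$ with $|c^1+\dots+c^t-c|\le\frac34\theta$, and
- **(c)** for each inequality $y\cdot z\le\beta$ in $\mathcal E$, numbers $\beta_1,\dots,\beta_t\in\Gamma$ with sum at most $\beta$.

For each choice, it starts with the error vector $e^0=0$ and performs the following steps for $\ell=1,\dots,t$.

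1. Call a type $\tau$ *critical* if $|e^{\ell-1}_\tau|>\theta_\tau/16$. Set
$$\theta^\ell_\tau=\begin{cases}\theta_\tau/(8t)&\text{if $\tau$ is critical,}\\ \theta_\tau/\sigma^2&\text{otherwise.}\end{cases}$$
2. Let $\mathcal E^\ell$ consist of the inequalities $y\cdot z\le\beta_\ell$ from (c), together with
$$\langle e^{\ell-1},z-c^\ell\rangle\le\sigma^{-4}\Phi(\theta). \tag{5}$$
3. Call the procedure on $(J_\ell,c^\ell,\theta^\ell,\mathcal E^\ell)$. If the call fails, abandon the current choice. Otherwise, let $z^\ell$ be the sum of the vectors of the returned plans, and set $e^\ell=e^{\ell-1}+z^\ell-c^\ell$.

If all $t$ calls succeed, the procedure returns the union of their plans. If every choice is abandoned, it fails.

A part has a $1/t$ fraction of the bins, but on a noncritical type it receives a $t^{-2/3}$ fraction of the tolerance. The next lemma shows that this is safe, and that (5) keeps the critical types rare.

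**Lemma 5.** *For every request of depth $i$ generated from the initial request, the following hold.*

*(i) All error vectors computed for it satisfy $|e^\ell|\le\theta/4$, and any plans returned form an answer.*

*(ii) Its tolerances satisfy $\Phi(\theta)\le64N\cdot2^{133i}$.*

*Proof.* We prove (i) by downward induction on the depth, the case $i=h$ being immediate. For $i<h$, every successful recursive call returns an answer, so $|z^\ell-c^\ell|\le\theta^\ell$. We claim that
$$|e^\ell|\le\Bigl(\frac18+\frac\ell{8t}\Bigr)\theta.$$
If $\tau$ is not critical in round $\ell$, then $|e^\ell_\tau|\le(\frac1{16}+\sigma^{-2})\theta_\tau\le\theta_\tau/8$. If it is critical, its error changes by at most $\theta_\tau/(8t)$. The claim follows by induction on $\ell$, and it gives $|e^\ell|\le\theta/4$.

If all calls succeed, then by (b),
$$\Bigl|\sum_\ell z^\ell-c\Bigr|\le|e^t|+\Bigl|\sum_\ell c^\ell-c\Bigr|\le\theta.$$
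By (c), the sum $\sum_\ell z^\ell$ also satisfies $\mathcal E$. This proves (i).

For (ii), the initial tolerances satisfy $\Phi(\theta)=\sum_r2d_r\eta_r^2\le2N\sum_r\eta_r\le64N$. Now consider any choice for a request of depth less than $h$, and write $\Phi=\Phi(\theta)$. After a successful call we have $|z^\ell-c^\ell|\le\sigma^{-2}\theta$, and therefore $\langle z^\ell-c^\ell,z^\ell-c^\ell\rangle\le\sigma^{-4}\Phi$. Together with (5), this yields
$$\langle e^\ell,e^\ell\rangle\le\langle e^{\ell-1},e^{\ell-1}\rangle+3\sigma^{-4}\Phi.$$
Hence $\langle e^\ell,e^\ell\rangle\le3t\sigma^{-4}\Phi=3\Phi/\sigma$ throughout. In round $\ell$, the critical types thus satisfy
$$\sum_{\tau\text{ critical}}\frac1{\omega_\tau\theta_\tau}\le256\,\langle e^{\ell-1},e^{\ell-1}\rangle\le\frac{768\,\Phi}\sigma.$$
Consequently,
$$\Phi(\theta^\ell)\le\sigma^2\Phi+8t\cdot\frac{768\,\Phi}\sigma=6145\,\sigma^2\Phi\le2^{133}\Phi.$$
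Induction on the depth completes the proof. □

We next check that all numbers in the requests are short. Every tolerance is a power of two between $\frac1{2K}(8t)^{-h}\ge K^{-3}$ and 1. As $\sigma^4\le K^2$, the entries of all centers and error vectors are multiples of $K^{-5}$. Every coefficient vector $y$ originates from an inequality (5), so its entries have the form $e_\tau\eta_r^3/\theta_\tau^3$. They are multiples of $K^{-8}$, and by Lemma 5(i) their absolute values are at most $K^9$. There are at most $N^2$ types, and hence
$$\sum_{\tau\in S}y_\tau z_\tau\in\Gamma \tag{6}$$
for every set $S$ of types and every sum $z$ of at most $K$ plan vectors. The entries of the centers are bounded by $V_0$, so every number in a request has $O(\log N)$ bits.

**Lemma 6.** *If the large and medium items fit, then the procedure answers the initial request.*

*Proof.* Call a generated request $(J,c,\theta,\mathcal E)$ *good* if $J$ is a part in the hierarchy of Lemma 3, the vector $z^*(J)$ satisfies $\mathcal E$, and $|z^*(J)-c|\le\theta/2$. The initial request is good. We show by downward induction on the depth that the procedure answers every good request. At depth $h$, an answer exists, namely the plan from Lemma 1.

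At depth $i<h$, let $J_1,\dots,J_t$ be the children of $J$ in the hierarchy. By Lemmas 3 and 4, there are centers $c^\ell\in\mathcal C(\sigma^{-4}\theta,V_{i+1})$ with
$$|z^*(J_\ell)-c^\ell|\le\sigma^{-4}\theta. \tag{7}$$
They are allowed in (b), since $|\sum_\ell c^\ell-c|\le(\frac12+t\sigma^{-4})\theta\le\frac34\theta$. For each inequality in $\mathcal E$, take $\beta_\ell=y\cdot z^*(J_\ell)$. These numbers belong to $\Gamma$ by (6), and their sum is $y\cdot z^*(J)\le\beta$.

Unless it has already succeeded, the procedure tries this choice. We claim that its $\ell$-th recursive request is then good, whichever answers the earlier calls returned. Since $\sigma^{-4}\le1/(16t)$, inequality (7) gives $|z^*(J_\ell)-c^\ell|\le\theta^\ell/2$. The inherited inequalities hold by the definition of $\beta_\ell$. Finally, (7) and Lemma 5(i) give
$$\langle e^{\ell-1},z^*(J_\ell)-c^\ell\rangle\le\tfrac14\sigma^{-4}\Phi(\theta),$$
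so $z^*(J_\ell)$ satisfies (5). By the induction hypothesis, all $t$ calls succeed. □

**Lemma 7.** *For a generated request of depth $h$, we can find an answer, or decide that none exists, in time $N^{O(\log N)}$.*

*Proof.* We construct the plan by dynamic programming. Scan the large and medium items and the types in order of position. Type $(r,g)$ has position $g\eta_r$, and items precede types in case of a tie. Maintain counters $u_0,\dots,u_R$ and one running sum for each of the $h$ inequalities, all initially zero.

At an item $a$, choose $f(a)$ and subtract $w(a)/K$ from $u_{f(a)}$. At a type $(r,g)$, choose $p_{r,g}\in\{0,\dots,N\}$ and add $2^{-r}p_{r,g}$ to $u_r$. This range suffices because $2^rB\le N$. By (2), the counter $u_r$ now equals $z_{r,g}$. Discard the partial plan if $|u_r-c_{r,g}|>\theta_{r,g}$ or if its slots exceed the capacity of the bin. Otherwise, add $y_{r,g}u_r$ to the running sum of each inequality $y\cdot z\le\beta$. After the scan, accept a plan if its running sums satisfy all inequalities.

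Among partial plans that have reached the same point of the scan with the same counters and running sums, it suffices to keep one of least total slot size. Each counter is a multiple of $K^{-2}$ in $[-B,B]$. Each running sum belongs to $\Gamma$ by (6), since a partial plan can be completed without adding slots. There are thus $N^{O(R+h)}=N^{O(\log N)}$ states, each with $N^{O(1)}$ transitions. □

**Lemma 8.** *On the initial request, the procedure runs in time $2^{O(N)}$.*

*Proof.* Consider a request of depth $i<h$. By Lemma 5(ii),
$$V_{i+1}\,\Phi(\sigma^{-4}\theta)\le512N\,2^{-135i}\cdot\sigma^4\cdot64N\,2^{133i}=O(N^24^{-i}).$$
By Lemma 4, the net in (b) has $2^{O(N2^{-i})}$ members. As $t$ is a constant, the number of $t$-tuples of centers obeys a bound of the same form. There are at most $t^{K/t^i}=2^{O(N2^{-i})}$ partitions in (a), and at most $|\Gamma|^{ti}=2^{O(\log^2N)}$ possibilities in (c).

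Each choice costs $N^{O(1)}$ steps and at most $t$ recursive calls. The worst-case time $T_i$ at depth $i$ therefore satisfies
$$T_i\le2^{O(N2^{-i}+\log^2N)}\,T_{i+1},$$
with constants independent of $i$. We have $h=O(\log N)$, and $T_h=2^{O(\log^2N)}$ by Lemma 7. It follows that $T_0=2^{O(N+\log^3N)}=2^{O(N)}$. □

### 2.4 The complete algorithm

The algorithm for Theorem 2 consists of the following steps.

**(1)** Pad and scale the instance. Reject if the total size exceeds the total capacity.

**(2)** Set the small items aside. Compute the levels and positions of the other items.

**(3)** Run the procedure of Section 2.3 on the initial request. Reject if it fails.

**(4)** Convert the answer into a packing by Lemma 2.

**(5)** Add small items by Next Fit, passing once through the bins, until the items or the bins run out.

*Proof of Theorem 2.* By Lemma 6, the algorithm rejects only if the items do not fit. Otherwise, Lemmas 5(i) and 2 show that step (4) leaves out large and medium items of total size at most 192.

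If step (5) places all small items, nothing else is left out. If it does not, then each bin has free space less than $1/K$, so the total free space is less than 1. The total size does not exceed the total capacity. In this case, therefore, all unpacked items together have size less than 1.

After undoing the scaling, the unpacked size is at most $192/B\le\epsilon$. The bins of capacity 0 are empty and can be removed. Step (3) takes time $2^{O(N)}=2^{O(K/\epsilon)}$ by Lemma 8, and the other steps take time $O(n)+N^{O(1)}$. □

*Proof of Theorem 1.* Assume that $I$ is nonempty, and let $K_0=\lceil size(I)\rceil\le OPT(I)$. Let $I'$ consist of the items larger than $1/(K_0+1)$. There are at most $K_0(K_0+1)$ of them.

Apply Theorem 2 to $I'$ with $\epsilon=1$ and $K=K_0,K_0+1,\dots$ unit bins, until it returns a packing. This happens for some $K\le OPT(I)$, after total time $2^{O(OPT(I))}$. Put the items it leaves out into bin $K+1$.

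Now add $I\setminus I'$ to these $K+1$ bins by Next Fit, in time $O(n)$. If the bins ran out, each would have load greater than $1-1/(K_0+1)\ge K/(K+1)$. The total load would then exceed $K\ge size(I)$, which is impossible. Hence all items are packed. □

## 3 Hardness of improving the dependence on $\epsilon$

When all items are larger than $\epsilon$, Theorem 2 solves the packing problem exactly. A standard padding argument turns this observation into a reduction from PARTITION.

**Proposition 1.** *Fix $K\ge2$. Suppose that the task of Theorem 2 for $K$ unit bins can be solved in time $2^{o(1/\epsilon)}$ times a polynomial in the input length. Then* PARTITION *with $m$ binary-encoded numbers can be solved in time $2^{o(m)}$ times a polynomial in the input length.*

*Proof.* Let $a_1,\dots,a_m$ be positive integers with sum $A$, and put $C=(m+\frac12)A$. For each $i$, create two items of sizes $(A+a_i)/C$ and $A/C$. Add $K-2$ items of size 1, each of which needs a bin of its own.

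Suppose that $\sum_{i\in S}a_i=A/2$. Fill one remaining bin with the larger item of each pair $i\in S$ and the smaller item of each pair $i\notin S$. The other items then fill the last bin exactly.

Conversely, suppose that the $2m$ items fit into two bins. A bin holds at most $m$ of them, so each bin holds exactly $m$. The numbers $a_i$ represented in either bin sum to at most $A/2$, and hence to exactly $A/2$.

Finally, take $\epsilon=1/(m+1)$. Every item is larger than $\epsilon$, so a returned packing leaves nothing out. The assumed algorithm therefore decides the PARTITION instance within the stated time. □
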